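# Server Memory Nearly Equals Information for Sequential Locally Private Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter sketches let an untrusted server summarize locally private reports in little space. For Kernel Density Estimation (KDE), existing sketches pay for this with an error that does not shrink as the number $n$ of users grows. We ask how much memory a locally private computation needs when no accuracy may be lost. We answer this for every sequentially interactive $\varepsilon$-locally differentially private protocol with $\varepsilon\le1$ and i.i.d. inputs, allowing public randomness and unbounded computation. Let $I$ be the one-shot information that the transcript carries about the data distribution. A server with $\tilde O(I+1)$ bits of memory, receiving one private bit from each of $\tilde O(n)$ users, can regenerate the whole transcript up to small total variation error. Up to a constant factor in that error, about $I$ bits are also necessary. For a one-round protocol, the memory is a mergeable array of counters filled in one round. On $b$-bit inputs, $\tilde O(1+\varepsilon\sqrt{nb})$ bits always suffice, and KDE shows that this is tight up to polylogarithmic factors when $\log_2 n\le b\le c\varepsilon^2n$ for a small constant $c$.

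## 1 INTRODUCTION

Under local differential privacy (LDP) [Kasiviswanathan et al., 2011, Duchi et al., 2013], each user randomizes their own data before an untrusted server sees it. Each report is very noisy, so useful analyses need many users, and the server must keep a usable summary of all their reports.

Kernel density estimation shows the difficulty. For a data set $\mathcal D$ of $n$ points and a kernel $k$, the task is to answer queries

$$\mathrm{KDE}_{\mathcal D}(q)=\frac1n\sum_{x\in\mathcal D}k(x,q).$$

Zhou et al. [2024] combine the locality-sensitive hashing (LSH) sketch of Coleman and Shrivastava [2020] with randomized response. Their server keeps $L$ rows of counters, so its space and query time are sublinear in $n$. However, their estimator has worst-case error of order $1/\sqrt L$, however many users take part. The best possible error under $\varepsilon$-LDP with $\varepsilon\le1$ has order $1/(\varepsilon\sqrt n)$ [Beimel et al., 2008, Duchi et al., 2013]. Reaching it with that estimator takes about $\varepsilon^2n$ rows, and the sketch is then no longer sublinear.

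The same question arises for any private analysis: can the reports be sketched without losing accuracy, and how small can the sketch be? To our knowledge, it has been answered only for particular tasks, such as frequency estimation.

### 1.1 MAIN CONTRIBUTIONS

We answer the question protocol by protocol. In the general results, $\varepsilon\le1$, the inputs are i.i.d., the parties share a read-only random tape, and computation is not charged. We require the server to regenerate the *entire transcript* of the original protocol within total variation distance $2\beta$. Any accuracy guarantee of any analysis of that transcript then survives, with $2\beta$ added to its failure probability. The notation $\tilde O$ hides powers of $\log(n/\beta)$.

The server guesses long stretches of the transcript from the tape and corrects their distribution by rejection sampling. It stores only pointers to the accepted guesses. The obstacle is that the acceptance probability depends on the unknown data distribution. Estimating it step by step would cost about $\ell^2$ users for a stretch of length $\ell$. We show that $\tilde O(\ell)$ users suffice, because the likelihood ratio of a whole stretch is determined by a few linear statistics of range $\tilde O(\sqrt\ell)$.

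- We show that every sequential $\varepsilon$-LDP protocol can be simulated with $\tilde O(n)$ users and $\tilde O(I_\beta+1)$ bits, where $I_\beta$ is its information (Definition 2). Any simulation with the same error needs $I_{4\beta}-1$ bits. (Theorem 2)
- For one-round protocols, we obtain the same bound with a one-round, mergeable counter sketch. It also inherits a pure metric privacy guarantee, in the probabilistic form used by Zhou et al. (Theorems 1 and 2)
- We deduce that $\tilde O(1+\varepsilon\sqrt{nb})$ bits suffice on $b$-bit inputs. KDE gives a nearly matching lower bound for $\log_2 n\le b\le c\varepsilon^2n$. For LSH kernels on a finite domain, we also give a direct decoder with optimal error whose query time grows as $\sqrt n$. (Theorems 3–5)

### 1.2 RELATED WORK

**Resources under LDP.** Bassily and Smith [2015] reduce each message to one bit by rejection sampling, an idea we reuse. Feldman and Talwar [2021] compress efficient randomizers. Both reduce communication but still leave $n$ messages at the server. Bassily et al. [2017] and Bun et al. [2018] use $\tilde O(\sqrt n)$ server memory for frequency oracles and heavy hitters. We show that a square-root bound holds for all sequential protocols.

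**Memory and Compression.** Steinhardt et al. [2016] and Feldman [2017] simulate statistical query algorithms in small memory. Applying their simulations to an LDP protocol multiplies the number of users by a polynomial factor and introduces interaction. For unrestricted distributions, the memory grows as the inverse square of the query tolerance, which is linear in $n$ at tolerance $n^{-1/2}$.

Compression to the information by rejection sampling is due to Harsha et al. [2010], and Barak et al. [2010] apply it to blocks of a protocol. In those works the speaker knows the distribution to be sampled, whereas here nobody does. Hayashi and Tan [2018] compress samples from parametric families, with the whole sample in hand. Our likelihood estimator belongs to the family of unbiased estimators of exponentials used by Beskos et al. [2006].

Privacy is essential to our theorem. A parity on $b$ bits is determined by $O(b)$ raw examples, which carry at most $b$ bits of information about it. Yet a streaming learner needs $\Omega(b^2)$ bits or exponentially many examples [Raz, 2016].

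**Sketches for KDE.** Hashing and random-feature sketches use about $1/\alpha^2$ counters for error $\alpha$ [Coleman and Shrivastava, 2020, Zhou et al., 2024, Wagner, 2025]. Mahabadi et al. [2026] evaluate such features in near-linear time. In dimension $m$, Phillips and Tai [2020] give non-private coresets with about $\sqrt m/\alpha$ points, and our lower bound adapts their separated clusters. Nonlinear decoding of random measurements is a classical idea [Carl and Pajor, 1988, Gribonval et al., 2021].

## 2 PRELIMINARIES

**Local Protocols.** The domain $\mathcal X$ is finite, of arbitrary size. The inputs are i.i.d. from an unknown $P$ in a known family $\mathcal P$, which may contain all distributions on $\mathcal X$. For a scalar or vector function $u$, write $u(P)=\mathbb E_{x\sim P}\,u(x)$.

A randomizer $Q$ is $\varepsilon$-LDP if $Q(\cdot\mid x)\le e^\varepsilon Q(\cdot\mid x')$ for all $x,x'$. A *sequential* protocol $\Pi$ draws public coins $y_0$. Then each user $i=1,\dots,n$ sends one message $y_i$, using an $\varepsilon$-LDP randomizer $Q_i$ determined by $y_0,\dots,y_{i-1}$. The protocol has *one round* if each $Q_i$ depends only on $y_0$. The transcript $\tau=(y_0,\dots,y_n)$ takes values in a standard Borel space and has law $\Pi_P$.

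**Metric-based LDP.** Following Zhou et al. [2024], a one-round protocol is $(d_\chi,\eta)$-mLDP if the following holds for each user and each pair $x,x'$. With probability at least $1-\eta$ over the public coins, $Q_i(\cdot\mid x)\le e^{d_\chi(x,x')}Q_i(\cdot\mid x')$.

**Memory and Information.** We charge for everything the server retains between users.

**Definition 1 (Simulation).** *A simulation with $S$ bits is a protocol in which the server retains only an $S$-bit state between users. Each query and each state update may use this state and a read-only public random tape. A decoder maps the final state and the tape to a transcript. The error is the supremum over $P\in\mathcal P$ of the total variation distance between the law of this transcript and $\Pi_P$. A* counter sketch *is a one-round simulation in which each user adds one sign $\pm1$ to one preassigned counter.*

Counter sketches built from disjoint groups of users are merged by addition.

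**Definition 2 (Information).** *$I_\beta=I_\beta(\Pi,\mathcal P)$ is the infimum of all $K\ge0$ for which a single law $R$ on transcripts satisfies*

$$\Pr_{\tau\sim\Pi_P}\Big[\ln\frac{d\Pi_P}{dR}(\tau)>K\Big]\le\beta\qquad\text{for every }P\in\mathcal P .$$

This is a standard one-shot version of channel capacity. Fix an input $x_0$, and let $\Pi_{x_0}$ be the transcript law when every user holds $x_0$. Taking $R=\Pi_{x_0}$ shows that $I_\beta\le I_0\le\varepsilon n$.

**Conventions.** In Section 3, $0<\varepsilon\le1$ and $0<\beta\le1/4$. For a large absolute constant $C$, set

$$\Lambda=\lceil C\ln(n/\beta)\rceil,\quad N=64n\Lambda^4,\quad \theta=\frac{\varepsilon}{2\Lambda},\quad a=\Lambda^{-2},\quad H=360\Lambda^2(I_\beta+\Lambda),\quad \kappa=\tanh\frac\varepsilon2 .$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(n\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$ with absolute implied constants. Square roots and sums of $(n\Lambda)^{O(1)}$ such quantities are negligible. We choose $C$ so that the total negligible error is at most $\beta$ and $\log_2N+1\le\Lambda$.

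## 3 OUR ALGORITHM

### 3.1 THE SIMULATION FRAMEWORK

**Overview.** We first rewrite $\Pi$ as a sequence of queries with Gaussian noise, whose answers can be predicted with total squared error about $I_\beta$. We then build a private coin whose bias is the likelihood ratio between true and predicted answers. Both simulations are rejection samplers based on this coin.

**Gaussian Form.** A Gaussian query $g:\mathcal X\to[-\theta,\theta]$ has the answer $Y=g(P)+Z$, where $Z\sim\mathcal N(0,1)$ is fresh. Let $p_i(y,x)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $Q_i(\cdot\mid x)$ relative to $Q_i(\cdot\mid x_0)$. The *Gaussian form* of $\Pi$ produces message $i$ as follows.

1. Draw $4\Lambda$ independent proposals from $Q_i(\cdot\mid x_0)$.
2. For each proposal $y$, ask the query $g=(p_i(y,\cdot)-1)/(4\Lambda)$ a total of $16\Lambda^3$ times. If $\bar Y$ is the average answer, keep $y$ with probability $(1+4\Lambda\bar Y)/4$, clipped to $[0,1]$.
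3. Output the first kept proposal, or the first proposal if none is kept.

This makes $N$ queries $g_1,\dots,g_N$ in all. The coins of $\Pi$, the proposals and the keep decisions use *auxiliary randomness* from the tape. Once it is fixed, $g_t$ is a function of $Y_1,\dots,Y_{t-1}$. If $\Pi$ has one round, $g_t$ does not depend on the answers.

**Predictions.** Take $R$ as in Definition 2 with $K=I_\beta+1$. We may assume that $R$ has a density relative to $\Pi_{x_0}$, since deleting its singular part and renormalizing only helps. Let $r_i(y)$ be its conditional density for message $i$ relative to $Q_i(\cdot\mid x_0)$, and let $\bar r_i$ be $r_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. For a query $g_t$ about proposal $y$, the *prediction* and the *residual* are

$$\hat g_t=\frac{\bar r_i(y)-1}{4\Lambda}\in[-\theta,\theta],\qquad h_t=g_t(P)-\hat g_t .$$

The server can compute $\hat g_t$ from the earlier answers. It does not know $h_t$.

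**Measurements.** A *view* consists of a map $v:\mathcal X\to\mathbb R^\ell$, a vector $c\in\mathbb R^\ell$, and a bound $\rho\le\theta\sqrt N$ on $\|c\|$ and on every $\|v(x)\|$. Its residual is $h=v(P)-c$.

For a direction $s\in\mathbb R^\ell$, put $A=2\rho\sqrt\Lambda$ and let $u_s(x)$ be $\langle s,v(x)\rangle$ clipped to $[-A,A]$. A *measurement* asks $M=\lceil512\Lambda A^2/(\kappa a)^2\rceil$ fresh users for a random sign with mean $\kappa u_s(x)/A$, and adds the signs into one counter. Its value and its clipping error are

$$\hat D(s)=\frac{A}{\kappa M}\cdot\text{counter}-\langle s,c\rangle,\qquad \mathrm{err}(s)=|u_s(P)-\langle s,v(P)\rangle| .$$

The users do not need to know $c$. We use measurements in two ways.

- A **test** measures $\Lambda$ fresh standard Gaussian directions. It *fires* if some $|\hat D(s)|\ge a/4$, and otherwise *passes*.
- A **coin** for a vector $z$ draws fresh standard Gaussian directions $s_1,\dots,s_\Lambda$. For each $j$ it makes three new measurements, one of $z$ and two of $s_j$. It sets $W_j=\hat D(z)-\frac12\hat D(s_j)\hat D'(s_j)$, clipped to $[-\frac25,\frac25]$. It *accepts* with probability

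$$\frac12\sum_{j=0}^{\Lambda}\frac{W_1\cdots W_j}{j!}.$$

This probability always lies in $[\frac14,\frac34]$, because $e^{2/5}-1<\frac12$.

**Algorithm 1: One-Round Counter Sketch.** Put $J=\lceil64H\Lambda^2\rceil$, $L_0=\lceil8(H+3\Lambda)\rceil$, $v=(g_1,\dots,g_N)/\sqrt J$ and $\rho=\theta\sqrt{N/J}$.

*Sketch construction.* Read independent standard Gaussian vectors $s_1,\dots,s_{L_0}$ and $z_1,\dots,z_{8J}$ in $\mathbb R^N$ from the tape. Fill one counter for each $s_l$, and the $3\Lambda$ counters of a coin for each $z_j$.

*Decoding.*

1. Keeping the auxiliary randomness fixed, run the Gaussian form independently $\lceil e^{H+3\Lambda}\rceil$ times with artificial answers $\hat g_t+\mathcal N(0,1)$. Each run gives a candidate $c=(\hat g_1,\dots,\hat g_N)/\sqrt J$.
2. Select the candidate $c$ that minimizes $\sum_l\hat D(s_l)^2$.
3. Evaluate the coins with this $c$. Let $z^{(1)},\dots,z^{(J)}$ be the first $J$ accepted vectors. Abort if there are fewer.
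4. Give the answers $Y=J^{-1/2}\sum_j(c+z^{(j)})$ to the Gaussian form and output its transcript.

**Algorithm 2: Sequential Simulation.** Repeat the following *trial* until $N$ answers are committed. Within a trial, the steps after the committed answers are numbered $1,2,\dots$.

1. At step $i$, read a fresh $z_i\sim\mathcal N(0,1)$ from the tape and tentatively set $Y_i=\hat g_i+z_i$.
2. For each interval $G=(i-2^j,i]$ with $2^j$ dividing $i$, test the view $v=(g_t)_{t\in G}$, $c=(\hat g_t)_{t\in G}$, $\rho=\theta\sqrt{|G|}$.
3. Stop when a test fires or the Gaussian form ends. Let $T$ be the length of the trial.
4. Run the coin for $z=(z_1,\dots,z_T)$ on the view of all $T$ steps, with $\rho=\theta\sqrt T$. If it accepts, commit the trial by storing its serial number and its length. Otherwise discard it.

Abort if more than $H\Lambda^6+1$ trials are committed, or if the total length of all trials exceeds $8(\Lambda+1)N$. The decoder recomputes the committed answers from the tape and outputs the transcript of the Gaussian form.

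### 3.2 THEORETICAL ANALYSIS

We analyze privacy, approximation and complexity in turn. All proofs are in Appendix B.

**Privacy Analysis.** Each user takes part in only one measurement.

**Theorem 1.** *In both algorithms, each user sends one $\varepsilon$-LDP bit. If $\Pi$ has one round and is also $(d_\chi,0)$-mLDP, then Algorithm 1 is also $(d_\chi,\beta)$-mLDP.*

**Approximation Analysis.** The first lemma turns information into prediction error.

**Lemma 1.** *For every $P\in\mathcal P$, the transcript of the Gaussian form is within negligible total variation distance of $\Pi_P$. With probability at least $1-\beta-\mathrm{negl}$, its residuals satisfy $\sum_th_t^2\le H$.*

The next two lemmas describe tests and coins.

**Lemma 2.** *For a fixed view and a fresh standard Gaussian direction $s$, we have $|\hat D(s)-\langle s,h\rangle|\le a/10$ except with negligible probability. Except with negligible probability, a test passes only if $\|h\|\le a$ and fires only if $\|h\|>a/\Lambda$.*

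Call $z$ *regular* for a view if $|\langle z,h\rangle|\le1/10$ and $\mathrm{err}(z)\le e^{-\Lambda/2}$.

**Lemma 3.** *If $\|h\|^2\le2\Lambda^{-2}$ and $z$ is regular, the coin accepts with probability $\frac12\exp(\langle z,h\rangle-\frac12\|h\|^2)\pm\mathrm{negl}$.*

To apply Lemma 3 to adaptive queries, consider an experiment that generates $z_1,z_2,\dots$, interleaved with side information, and stops at a time $T\le N$. Fix $\theta'\le\theta$. Before $z_i$ is drawn, the record so far determines a function $v_i$ and a number $c_i$, both bounded by $\theta'$ in absolute value. Put $h_i=v_i(P)-c_i$ and $V=\sum_{i\le T}h_i^2$.

Given the past, $z_i$ is $\mathcal N(0,1)$ under the law $\mathbf R$ and $\mathcal N(h_i,1)$ under the law $\mathbf Q$. The side information and the decision to stop have the same conditional laws in both cases.

**Lemma 4.** *(a) For $w\ge0$ and every event $B\subseteq\{V\le w\}$, we have $\mathbf Q(B)^2\le e^{w}\,\mathbf R(B)$.*

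*(b) Suppose that $V\le2\Lambda^{-2}$ except with negligible probability under both laws. Draw a record from $\mathbf R$, and run the coin for $z$ on the view $(v_i,c_i)_{i\le T}$ with $\rho=\theta'\sqrt T$. Conditioned on acceptance, the record is within negligible total variation distance of $\mathbf Q$.*

**Complexity Analysis.** We can now state the main result.

**Theorem 2.** *Let $\Pi$ be a sequential $\varepsilon$-LDP protocol with $n$ users, whose inputs are i.i.d. from a member of $\mathcal P$. Let $0<\varepsilon\le1$ and $0<\beta\le1/4$.*

*(a) Algorithm 2 simulates $\Pi$ with error at most $2\beta$, using $n\Lambda^{O(1)}$ users and $(I_\beta+1)\Lambda^{O(1)}$ bits.*

*(b) If $\Pi$ has one round, Algorithm 1 is a counter sketch with the same bounds.*

*(c) Every simulation with error at most $\beta$ needs at least $I_{2\beta}-1$ bits, even with unlimited users and no privacy.*

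The implied constants do not depend on $\mathcal X$, $\mathcal P$ or $\Pi$. It remains to bound the information. The first bound below uses the online portfolio argument of Helmbold et al. [1998].

**Theorem 3.** *Every sequential $\varepsilon$-LDP protocol has $I_0\le\sinh(\varepsilon)\sqrt{2n\ln|\mathcal X|}$, and also $I_0\le\ln|\mathcal P|$. Hence, under the assumptions of Theorem 2, if $|\mathcal X|\le2^b$, both simulations use $(1+\varepsilon\sqrt{nb})\Lambda^{O(1)}$ bits.*

## 4 APPLICATION TO KERNEL DENSITY ESTIMATION

For KDE, a direct decoder avoids the overhead in users and answers queries quickly. It applies to a fixed data set and to every $\varepsilon>0$.

**Sketch Construction.** Let $k$ be the collision probability of an LSH family. Composing a hash function with random signs gives a function $\phi$ with values $\pm1$ and $\mathbb E\,\phi(x)\phi(q)=k(x,q)$. Draw $2L$ independent copies $\phi_l$. Each user is assigned an independent uniform row $l$ and adds a sign with mean $\kappa\phi_l(x)$ to the counter $S_l$. This is the LSH+GRR mechanism of Zhou et al. with two buckets and one row per user. Put $\hat y_l=2LS_l/(n\kappa)$.

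**Query Processing.** Start from the uniform distribution $P_1$ on $\mathcal X$. For $l\le L$, apply the exponentiated gradient update of Kivinen and Warmuth [1997]:

$$P_{l+1}(x)\propto P_l(x)\exp\big((\hat y_l-\phi_l(P_l))\,\phi_l(x)\big).$$

Let $P'$ be the empirical distribution of $L$ independent samples from $\bar P=\frac1L\sum_{l\le L}P_l$. The remaining rows correct its error:

$$\widehat{\mathrm{KDE}}(q)=\mathrm{KDE}_{P'}(q)+\frac1L\sum_{l>L}\phi_l(q)\big(\hat y_l-\phi_l(P')\big).$$

**Theorem 4.** *This protocol is $\varepsilon$-LDP. For every data set of $n$ points from a finite set $\mathcal X$ and every query, the estimate is unbiased and has root mean squared error at most*

$$\frac{\sqrt{2\ln|\mathcal X|+1}}{L}+\frac{3}{\kappa\sqrt n}.$$

*Preprocessing uses $O(L|\mathcal X|)$ hash evaluations. A query uses $O(L)$ hash and kernel evaluations.*

Thus $O(1+\varepsilon\sqrt{n\ln|\mathcal X|})$ counters give the optimal error when $\varepsilon\le1$.

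Now consider the $l_2$-LSH kernel [Datar et al., 2004] with unit bandwidth, and data in a ball of radius $\Delta\ge1$ in $\mathbb R^m$. This kernel is 1-Lipschitz, so rounding the data to a $n^{-1/2}$-net adds error at most $n^{-1/2}$. The net has $\ln|\mathcal X|=O(m\log(2\Delta n))$. Preprocessing is therefore exponential in $m$, while a query takes $O(mL)$ time.

**Theorem 5.** *(a) Let $\alpha\le1/(40\sqrt m)$. Suppose a summary of a distribution $P$ on $\mathbb R^m$ answers each $l_2$-LSH kernel query within $\alpha$, with probability at least $4/5$. Then it needs $\Omega(\sqrt m/\alpha)$ bits, even with free public randomness and no privacy.*

*(b) There is a constant $c>0$ such that the following holds whenever $\varepsilon\le1$ and $\max\{2,\log_2n\}\le b\le c\varepsilon^2n$. On some domain of size at most $2^b$, with $\mathcal P$ unrestricted, there is a one-round $\varepsilon$-LDP protocol with $n$ users for which every simulation with error at most $1/10$ needs $\Omega(\varepsilon\sqrt{nb})$ bits.*

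## 5 CONCLUSION

For sequential protocols with $\varepsilon\le1$ and i.i.d. inputs, the memory needed to simulate the protocol is determined by the information in its transcript, up to polylogarithmic factors and a constant factor in the error. One-round protocols reach this bound with mergeable counters.

The general simulations are not practical as they stand. Their polylogarithmic factors are large, they use a long public tape, and decoding can take exponential time. We do not treat fully interactive protocols, or the large budgets at which metric privacy is often used. It is open whether $O(n)$ users suffice in Theorem 2.

## A NOTATION TABLE

| Symbol | Description |
|---|---|
| $\Pi_P$, $I_\beta$ | Transcript law and its information |
| $\Lambda$, $\kappa$ | Logarithmic factor and bias of a private sign |
| $N$, $\theta$ | Number and range of the Gaussian queries |
| $g_t$, $\hat g_t$, $h_t$ | Query, prediction and residual |
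| $H$ | Bound on the total squared residual |
| $(v,c)$, $\rho$, $A$ | View, its norm bound and its clipping level |
| $a$, $M$ | Accuracy scale and number of users of a measurement |

## B MISSING PROOFS

We use $\varepsilon/3\le\kappa\le\varepsilon/2$ for $\varepsilon\le1$. In particular, a measurement uses $M=O(1+\rho^2\Lambda^6/\varepsilon^2)$ users.

### B.1 PROOF OF LEMMA 1

*Transcript.* For a proposal $y$, the variable $1+4\Lambda\bar Y$ has law $\mathcal N(p_i(y,P),1/\Lambda)$. Since $p_i(y,P)\in[1/e,e]$, clipping changes the keep probability $p_i(y,P)/4$ by a negligible amount.

Without this change, a proposal is kept with probability exactly $1/4$. A kept proposal then has density $p_i(\cdot,P)$, which is the conditional density of message $i$ under $\Pi_P$. All proposals fail with probability $(3/4)^{4\Lambda}$. Summing the errors proves the first claim.

*Residuals.* Relative to $\Pi_{x_0}$, the densities of $\Pi_P$ and $R$ are $p=\prod_ip_i(y_i,P)$ and $r=r_0(y_0)\prod_ir_i(y_i)$. Define

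$$\delta_i=1-\int\sqrt{p_i(y,P)\,r_i(y)}\;Q_i(dy\mid x_0),$$

which is determined before message $i$. Under $\Pi_P$, the conditional mean of $\sqrt{r_i(y_i)/p_i(y_i,P)}$ is $1-\delta_i\le e^{-\delta_i}$. Also $\mathbb E\sqrt{r_0}\le1$. Hence $\mathbb E\big[\sqrt{r/p}\,\exp(\sum_i\delta_i)\big]\le1$. By Markov's inequality and the choice of $R$,

$$\sum_i\delta_i\le\tfrac12(I_\beta+1)+\Lambda \tag{1}$$

except with probability $\beta+e^{-\Lambda}$. This event depends only on the transcript. It therefore holds in the Gaussian form except with probability $\beta+\mathrm{negl}$.

Let $U_i\in[0,1]$ be the average of $(p_i(y,P)-\bar r_i(y))^2/9$ over the proposals for message $i$. Then $\sum_th_t^2=36\Lambda^2\sum_iU_i$. Clipping moves $r_i$ towards $p_i$, so

$$(p_i-\bar r_i)^2\le4e\,(\sqrt{p_i}-\sqrt{r_i})^2 .$$

Thus $\mathbb E[U_i\mid\text{past}]\le8e\delta_i/9\le3\delta_i$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E[e^{U_i}\mid\text{past}]\le e^{6\delta_i}$. It follows that $\sum_iU_i\le6\sum_i\delta_i+\Lambda$ except with probability $e^{-\Lambda}$. Together with (1), this gives $\sum_th_t^2\le36\Lambda^2(3I_\beta+3+7\Lambda)\le H$. ∎

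### B.2 PROOF OF LEMMA 2

Given $s$, the mean of $\hat D(s)$ is $D(s)=u_s(P)-\langle s,c\rangle$, and $|D(s)-\langle s,h\rangle|=\mathrm{err}(s)$. Hoeffding's inequality and the choice of $M$ give

$$\Pr\big[\,|\hat D(s)-D(s)|>a/16\;\big|\;s\,\big]\le2e^{-\Lambda}. \tag{2}$$

Suppose that $\Pr[|\langle s,v(x)\rangle|>r]\le2e^{-r^2/(2\rho^2)}$ for every $x$ and every $r>0$. Here $v$ may also be random. Jensen's inequality over $x\sim P$ gives

$$\mathbb E\,\mathrm{err}(s)^2\le\int_0^\infty4r\,e^{-(A+r)^2/(2\rho^2)}\,dr\le4\rho^2e^{-2\Lambda}. \tag{3}$$

The tail condition holds for a fresh Gaussian direction. So (2), (3) and Markov's inequality prove the first claim.

If $\|h\|>a$, each direction has $|\langle s,h\rangle|\ge a/2$ with probability more than $1/2$. Except with negligible probability, one of the $\Lambda$ measurements then has magnitude at least $2a/5$, and the test fires.

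If $\|h\|\le a/\Lambda$, each direction has $|\langle s,h\rangle|\le a/8$ except with probability $2e^{-\Lambda^2/128}$. Since $a/8+a/10<a/4$, the test passes except with negligible probability. ∎

### B.3 PROOF OF LEMMA 3

Let $\tilde W_j$ be $W_j$ before clipping. The two measurements of $s_j$ are independent given $s_j$, so

$$\mathbb E\tilde W_j=D(z)-\tfrac12\mathbb E\,D(s_j)^2=\langle z,h\rangle-\tfrac12\|h\|^2\pm\mathrm{negl}.$$

The last step uses regularity, (3), and $\mathbb E\langle s_j,h\rangle^2=\|h\|^2$.

By regularity, (2), Lemma 2 and $\|h\|^2\le2\Lambda^{-2}$, all three measurements have magnitude at most $1/5$ except with negligible probability. In that case $W_j=\tilde W_j$.

A measurement always lies within $2A/\kappa=(n\Lambda)^{O(1)}$ of its conditional mean. Moreover, $|D(z)|\le1$ and $|D(s_j)|\le A+|\langle s_j,c\rangle|$. Hence $\mathbb E\tilde W_j^2\le(n\Lambda)^{O(1)}$. By Cauchy–Schwarz, $\mu=\mathbb EW_j$ differs negligibly from $\mathbb E\tilde W_j$.

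The $W_j$ are i.i.d., so the acceptance probability is $\frac12\sum_{j\le\Lambda}\mu^j/j!$. Since $|\mu|\le2/5$, this equals $\frac12e^\mu\pm\mathrm{negl}$. ∎

### B.4 PROOF OF LEMMA 4

The two experiments differ only in the conditional laws of the $z_i$. The density of $\mathbf Q$ relative to $\mathbf R$ on stopped records is therefore

$$\Phi=\exp(\langle z,h\rangle-V/2).$$

Optional stopping gives, for every real $\lambda$,

$$\mathbb E_{\mathbf R}\exp(\lambda\langle z,h\rangle-\lambda^2V/2)=1. \tag{4}$$

*(a)* Taking $\lambda=2$ gives $\mathbb E_{\mathbf R}[\Phi^2\mathbf 1_{V\le w}]\le e^w$. Now apply Cauchy–Schwarz to $\mathbf Q(B)=\mathbb E_{\mathbf R}[\Phi\mathbf 1_B]$.

*(b)* Let $B$ be the event that $V>2\Lambda^{-2}$ or $z$ is not regular. We first show that $\mathbf R(B)$ is negligible. Taking $\lambda=\pm\Lambda$ in (4) gives

$$\mathbf R\big(|\langle z,h\rangle|>\tfrac1{10},\ V\le2\Lambda^{-2}\big)\le2e^{1-\Lambda/10}.$$

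For the clipping error, put $v_i=0$ after time $T$ and fix $\ell\le N$. For each $x$, the martingale sum $\sum_{i\le\ell}z_iv_i(x)$ is sub-Gaussian with variance proxy $\ell\theta'^2$. So (3) applies with $\rho=\theta'\sqrt\ell$. By Markov's inequality, the event that $T=\ell$ and $\mathrm{err}(z)>e^{-\Lambda/2}$ has negligible probability. A union bound over $\ell$ shows that $\mathbf R(B)$ is negligible.

By part (a) and the hypothesis on $V$, $\mathbf Q(B)$ is negligible too. Outside $B$, Lemma 3 says that the coin accepts with probability $\Phi/2\pm\mathrm{negl}$. The sub-probability measure of accepted records is therefore within negligible $L_1$ distance of $\mathbf Q/2$. Normalizing proves the claim. ∎

### B.5 PROOF OF THEOREM 1

Every sign has mean in $[-\kappa,\kappa]$, and $(1+\kappa)/(1-\kappa)=e^\varepsilon$. This proves the first claim.

For the second, fix $x,x'$ and put $d=d_\chi(x,x')$. Since $p_i\le e$, metric privacy gives $|p_i(y,x)-p_i(y,x')|\le ed$ almost surely. The map $v$ of Algorithm 1 thus satisfies $\|v(x)-v(x')\|\le\rho\,ed/(2\varepsilon)$.

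Each user's direction $s$ is standard Gaussian and independent of $v$. Except with probability $2e^{-\Lambda}\le\beta$, we have $|\langle s,v(x)-v(x')\rangle|\le\sqrt{2\Lambda}\,\|v(x)-v(x')\|$. The means of the user's sign then differ by at most

$$\frac{\kappa}{2\rho\sqrt\Lambda}\cdot\sqrt{2\Lambda}\cdot\frac{\rho\,ed}{2\varepsilon}\le\frac d2 .$$

Since $\kappa<1/2$, the log-likelihood ratio of either sign is at most $d/(2(1-\kappa))\le d$. ∎

### B.6 PROOF OF THEOREM 2

**Part (a).** For now, ignore the abort rules and fix the auxiliary randomness.

*One trial.* Fix the committed answers. A trial is an experiment of the kind in Lemma 4, with $\theta'=\theta$ and with the tests as side information. Its law is $\mathbf R$. Under $\mathbf Q$, the answers $Y_i=\hat g_i+z_i$ have their true conditional laws $\mathcal N(g_i(P),1)$.

The interval $(0,T-1]$ is a disjoint union of at most $\Lambda$ tested intervals, and all of them passed. The last step has $|h_T|\le2\theta$. By Lemma 2, under either law,

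$$V\le\Lambda a^2+4\theta^2\le2\Lambda^{-2}$$

except with negligible probability. Trials are i.i.d. until one is accepted. By Lemma 4(b), the committed trial is within negligible distance of $\mathbf Q$.

*All trials.* Define an ideal process that draws each committed trial from the corresponding $\mathbf Q$. Its tests only decide where one trial ends and the next begins. Its answers therefore have exactly the law of the Gaussian form. At most $N$ trials are committed, so the real and ideal committed records are within negligible distance. This bound is uniform in the auxiliary randomness, which we now average over.

*First abort rule.* In the ideal process, every trial except possibly the last ends with a firing test. By Lemma 2, except with negligible probability, each such trial contributes more than $(a/\Lambda)^2=\Lambda^{-6}$ to $\sum_th_t^2$. By Lemma 1, there are at most $H\Lambda^6+1$ trials except with probability $\beta+\mathrm{negl}$. The same bound holds for the real process.

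*Second abort rule.* Let trial $j$ have length $Nw_j$, where $0<w_j\le1$, and acceptance indicator $\xi_j$. Given everything before the final coin toss, $\xi_j=1$ with probability at least $1/4$. Hence

$$\mathbb E[e^{-w_j\xi_j}\mid\text{past}]\le1-\tfrac14(1-e^{-w_j})\le e^{-w_j/8}.$$

So the partial products of $\exp(w_j/8-w_j\xi_j)$ form a nonnegative supermartingale. We always have $\sum_jw_j\xi_j\le1$. By Ville's maximal inequality, $\sum_jw_j$ exceeds $8(\Lambda+1)$ with probability at most $e^{-\Lambda}$.

With Lemma 1, the total error is at most $\beta+\mathrm{negl}\le2\beta$.

*Resources.* A measurement on $\ell$ steps uses $O(\ell\Lambda^4)$ users. In a trial of length $T$, the tested intervals have total length at most $T\Lambda$. The tests and the coin therefore use $O(T\Lambda^6)$ users. By the second abort rule, the total is $O(N\Lambda^7)=n\Lambda^{O(1)}$.

Each committed trial takes $O(\Lambda)$ bits. The current trial needs a constant number of indices and at most $3\Lambda$ counters, each of $O(\Lambda)$ bits. Everything else is recomputed from the tape. The memory is $O(H\Lambda^7)=(I_\beta+1)\Lambda^{O(1)}$.

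**Part (b).** We show that the list contains a good candidate, that the selection finds one, and that the coins correct it.

*The list.* Given the auxiliary randomness, let $\pi$ be the probability that true answers give $\sum_th_t^2\le H$. Lemma 1 says that $\mathbb E\pi\ge1-\beta-\mathrm{negl}$. Thus $\pi\ge e^{-\Lambda}$ except with probability $\beta+\mathrm{negl}$. Fix auxiliary randomness with this property.

Apply Lemma 4(a) to full runs of the Gaussian form. An artificial run satisfies $\sum_th_t^2\le H$ with probability at least $e^{-H}\pi^2\ge e^{-H-2\Lambda}$. Except with negligible probability, the list therefore contains a candidate $c^*$ with

$$\|v(P)-c^*\|\le\sqrt{H/J}\le1/(8\Lambda).$$

*The selection.* Let $\Gamma$ be the matrix with rows $s_l/\sqrt{L_0}$. It is independent of the list. For a fixed vector $y$, chi-squared tail bounds show that each of the events $\|\Gamma y\|<\|y\|/2$ and $\|\Gamma y\|>2\|y\|$ has probability at most $e^{-L_0/4}$. By the choice of $L_0$, except with negligible probability neither event occurs for any $y=v(P)-c$ with $c$ in the list.

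The error $\hat D(s_l)-\langle s_l,v(P)-c\rangle$ does not depend on $c$. By Lemma 2, it is at most $a/10$ for all $l$, except with negligible probability. The selected candidate then has residual

$$\|h\|\le2\|\Gamma h\|\le2\big(\|\Gamma(v(P)-c^*)\|+a/5\big)\le\frac1{2\Lambda}+\frac{2a}5\le\frac1\Lambda .$$

*The coins.* The vectors $z_j$ and their counters are independent of the selected $c$. Apply Lemma 4(b) with $T=N$, $\theta'=\theta/\sqrt J$ and no side information. Each accepted vector is within negligible distance of $\mathcal N(h,\mathrm{Id})$, and different coins are independent given $c$. By the Chernoff bound, fewer than $J$ of the $8J$ coins accept with probability at most $e^{-J/4}$.

Since $I_\beta\le n$, we have $J\le n\Lambda^{O(1)}$. So $Y$ is within negligible distance of $\mathcal N(\sqrt J\,v(P),\mathrm{Id})$, which is the law of the true answers. With Lemma 1, the total error is at most $2\beta$.

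*Resources.* There are $O(J\Lambda)=(I_\beta+1)\Lambda^{O(1)}$ counters, each of $O(\Lambda)$ bits. Each counter uses $O(1+N\Lambda^4/J)$ users, for a total of $n\Lambda^{O(1)}$. No query depends on any message.

**Part (c).** This is the usual one-shot converse. Let $R$ be the law of the decoder's output when the $S$-bit state is uniform and independent of the tape. For every $P$, the simulated law is at most $2^SR$. For the event $B=\{d\Pi_P/dR>2^{S+1}\}$, we get

$$\Pi_P(B)\le\beta+2^SR(B)\le\beta+\tfrac12\Pi_P(B).$$

Hence $\Pi_P(B)\le2\beta$, and $I_{2\beta}\le(S+1)\ln2\le S+1$. ∎

### B.7 PROOF OF THEOREM 3

Suppose that $u$ takes values in an interval of length $w$, and that $P''(x)\propto P'(x)e^{u(x)}$. Hoeffding's lemma gives

$$\mathrm{KL}(P\|P')-\mathrm{KL}(P\|P'')\ge u(P)-u(P')-w^2/8. \tag{5}$$

Let $R$ draw the public coins as $\Pi$ does, and draw $y_i$ from $Q_i$ applied to an input from $P_i$. Here $P_1$ is uniform, and

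$$P_{i+1}(x)\propto P_i(x)e^{\lambda\gamma_i(x)},\qquad \gamma_i(x)=\frac{p_i(y_i,x)}{p_i(y_i,P_i)}\in[e^{-\varepsilon},e^\varepsilon].$$

Note that $\gamma_i(P_i)=1$. Put $w=2\sinh\varepsilon$. Summing (5) and using $\mathrm{KL}(P\|P_1)\le\ln|\mathcal X|$ gives

$$\ln\frac{d\Pi_P}{dR}=\sum_i\ln\gamma_i(P)\le\sum_i\big(\gamma_i(P)-\gamma_i(P_i)\big)\le\frac{\ln|\mathcal X|}{\lambda}+\frac{n\lambda w^2}8 .$$

Optimizing $\lambda$ gives the first bound. For the second, take $R$ to be the uniform mixture of the laws $\Pi_P$. ∎

### B.8 PROOF OF THEOREM 4

Privacy follows as in Theorem 1. Let $P$ be the empirical distribution of the data, and write $\|P-P'\|_k^2=\mathbb E_\phi(\phi(P)-\phi(P'))^2$. Given the hash functions, the noise $e_l=\hat y_l-\phi_l(P)$ has mean zero and variance at most $2L/(n\kappa^2)$.

Put $\Delta_l=\phi_l(P)-\phi_l(P_l)$. Applying (5) with $u=(\Delta_l+e_l)\phi_l$ shows that step $l$ lowers the divergence by at least $(\Delta_l^2-e_l^2)/2$. Hence

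$$\sum_{l\le L}\Delta_l^2\le2\ln|\mathcal X|+\sum_{l\le L}e_l^2 .$$

Since $P_l$ is independent of $\phi_l$, we have $\mathbb E\Delta_l^2=\mathbb E\|P-P_l\|_k^2$. Convexity bounds the error of $\bar P$, and sampling $L$ points adds at most $1/L$. Therefore

$$\mathbb E\|P-P'\|_k^2\le\frac{2\ln|\mathcal X|+1}L+\frac{2L}{n\kappa^2}.$$

The estimation error is the sum of two terms,

$$\frac1L\sum_{l>L}\phi_l(q)\big(\phi_l(P)-\phi_l(P')\big)-\big(\mathrm{KDE}_P(q)-\mathrm{KDE}_{P'}(q)\big)\qquad\text{and}\qquad\frac1L\sum_{l>L}\phi_l(q)e_l .$$

The last $L$ hash functions are independent of $P'$. Given $P'$, the first term thus has mean zero and variance at most $\|P-P'\|_k^2/L$. Given the hash functions, the second term is a centered sum of independent user contributions, with variance at most $2/(n\kappa^2)$. The triangle inequality in $L_2$ gives the error bound. The evaluation counts follow from the description of the decoder. ∎

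### B.9 PROOF OF THEOREM 5

**Part (a).** With unit bandwidth, the kernel is $f(\|x-q\|)$, where [Datar et al., 2004]

$$f(r)=\int_0^1\frac{2(1-s)}{r\sqrt{2\pi}}\,e^{-s^2/(2r^2)}\,ds,\qquad f'(r)=-\sqrt{2/\pi}\,\big(1-e^{-1/(2r^2)}\big).$$

Thus $f(r)\le1/r$, and $f'\le-0.09$ on $(0,2]$.

Put $B=\lfloor1/(40\alpha\sqrt m)\rfloor\ge1$ and $o_j=j(2+1/\alpha)\mathbf e_1$. Draw independent uniform vectors $u_1,\dots,u_B\in\{\pm1\}^m$, and let $P$ be uniform on the points $o_j+u_j/\sqrt m$.

Consider the queries $q_\pm=o_j\pm\mathbf e_i$. Their distances from point $j$ are $(2\mp2u_{j,i}/\sqrt m)^{1/2}$. These are at most 2 and differ by at least $1/\sqrt m$. All other points lie at distance at least $1/\alpha$, so together they contribute between $0$ and $\alpha$ to each query. Hence

$$u_{j,i}\big(\mathrm{KDE}_P(q_+)-\mathrm{KDE}_P(q_-)\big)\ge\frac{0.09}{B\sqrt m}-\alpha>2\alpha .$$

Each of the $Bm$ independent bits can therefore be recovered from the summary and the tape with probability at least $3/5$. Let $H_2$ be the binary entropy function. By Fano's inequality, the mutual information between these bits and the summary, given the tape, is at least $(1-H_2(2/5))Bm$. So the summary has $\Omega(Bm)=\Omega(\sqrt m/\alpha)$ bits.

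**Part (b).** Take $m=\lfloor b/2\rfloor$ and $\alpha=\sqrt{10}/(\kappa\sqrt n)$. For small $c$, the hypothesis of part (a) holds. Its construction uses a domain of size $B2^m\le\sqrt n\,2^{b/2}\le2^b$.

Give each user $i$ an independent public function $\phi_i$, and let them send a sign $y_i$ with mean $\kappa\phi_i(x_i)$. The estimate $(n\kappa)^{-1}\sum_iy_i\phi_i(q)$ is unbiased for $\mathrm{KDE}_P(q)$, with variance at most $1/(n\kappa^2)$. By Chebyshev's inequality, it is within $\alpha$ with probability at least $9/10$.

The final state of a simulation with error $1/10$ is therefore a summary as in part (a). It has $\Omega(\sqrt m/\alpha)=\Omega(\varepsilon\sqrt{nb})$ bits. ∎
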